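\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Exact simulation of Wright-Fisher chains]{Exact simulation of coupled Wright-Fisher chains over many generations at once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60J10, 65C40; secondary 92D10, 68Q25}

\begin{abstract}
Exact algorithms for Wright-Fisher diffusions sample from an approximation of the Wright-Fisher model. This paper shows that the model itself, a Markov chain for $N$ individuals, can be sampled exactly without running through its generations. An offspring is assumed to copy a random parent, except that with probability $\lambda\geq 1/N$ it applies an efficiently computable rule to a sample whose size has an exponential tail. This allows selection, parent-dependent mutation, recombination and migration. For fixed numbers of loci and alleles, the state after $t$ generations is drawn exactly in expected time $(1+\lambda t)\poly(\log N)$, and any $t$-step transition probability is computed to within $2^{-b}$ in time $\poly(b,N\lambda,\log N,\log t)$. For $L$ loci with a fixed number of alleles and bounded total interaction per locus, an exact draw costs $L(1+\lambda t)\poly(N\lambda,\log NL)$. Thus, in the regime of the coupled Wright-Fisher diffusion, $N$ generations of the underlying chain have polylogarithmic cost per locus.
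\end{abstract}

\maketitle

\section{Introduction}

One generation of the Wright-Fisher model is a multinomial draw. The difficulty in simulating the model lies in the number of generations. Genetic drift needs of order $N$ of them to change a population of size $N$, and no convenient formula is known for the transition probabilities over such a span. The usual remedy is to pass to the diffusion limit.

Much work has gone into sampling that limit without discretization error. Following the rejection method of Beskos and Roberts \cite{BR}, Jenkins and Span\`o \cite{JS} gave exact algorithms for Wright-Fisher diffusions and their bridges; see also \cite{EWF}, and \cite{BJL} for recent work on other multivariate diffusions. Garc\'ia-Pareja, Hult and Koski \cite{GHK} treated the coupled Wright-Fisher diffusion, which Aurell, Ekeberg and Koski \cite{AEK} had derived from a multilocus chain with pairwise selection. Their paper is our starting point.

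Two limitations are pointed out in \cite{GHK}. The acceptance probability falls as loci are added, and the diffusion can be a poor substitute for the chain, for instance at low mutation rates \cite{HTM}. Large samples and strong selection cause discrepancies too \cite{BCS,Spence}. No sampler for the diffusion can remove this error.

Methods that keep the chain are much slower in $N$. Direct simulation takes $t$ multinomial draws per locus. For transition probabilities, the closest work is that of Spence, Zeng, Mostafavi and Pritchard \cite{Spence}, who use approximate sparsity and low rank to apply the one-generation matrix, with controlled error, in time linear in $N$. Exact batching methods for population protocols and reaction networks \cite{Ber,PD} combine about $\sqrt N$ individual events, which is less than one generation. We know of no earlier method that samples $N$ generations exactly, or computes their transition probabilities to a prescribed number of digits, at a cost below a power of $N$, even for one locus with two alleles.

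The main contribution of this paper is that both tasks have polylogarithmic cost. Let $\lambda\geq1/N$ bound the probability that a birth is affected by anything other than drift, and put $\sigma=N\lambda$. Under the tail and computability assumptions of Section \ref{sec:background}, we prove the following.
\begin{itemize}
\item For fixed numbers of loci and alleles, $t$ generations can be sampled exactly in expected time $(1+\lambda t)\poly(\log N)$ (Theorem \ref{th:fixed}). Here $\sigma$ is unrestricted, so strong selection and strong mutation are included.
\item In the same setting, transition probabilities can be computed to within $2^{-b}$ in time $\poly(b,\sigma,\log N,\log t)$ (Theorem \ref{th:prob}). This leads to an exact sampler for bridges (Theorem \ref{th:bridge}).
\item For $L$ loci with a fixed number of alleles and bounded total interaction per locus, an exact draw costs $L(1+\lambda t)\poly(\sigma,\log NL)$ (Theorem \ref{th:many}).
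\end{itemize}
The results need neither reversibility nor positive mutation rates, and they hold up to the boundary of the state space. The last two are polylogarithmic in $N$ when $\sigma$ is, which includes the diffusion regime. They are complexity results: the exponents are large, and no implementation or practical speed-up is claimed.

The method rests on the fact that a population has only about $N/s$ ancestors $s$ generations back. Any prediction $s$ generations ahead is therefore a smooth function of the present frequencies, on the same scale as the random motion in $s$ generations. A polynomial of polylogarithmic degree describes it on that scale, and moments carry the polynomial across the next $s$ generations. The sampler observes the population through ever larger samples at ever closer times. For many loci, an inclusion-exclusion formula isolates the few births through which the loci affect one another.

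Several ingredients are borrowed. The action of the chain on polynomials goes back to Feller \cite{Feller}. The genealogy is a discrete ancestral selection graph \cite{KN,GS}, and its link with Bernstein polynomials is developed in \cite{CHS,KLS,Hummel}. Time doubling with compression is used for parabolic equations in \cite{EOZ}. Sampling through increasingly informative observations resembles stochastic localization \cite{EM}. We also use the series method \cite{Devroye} and the event queue of \cite{GB}.

Section \ref{sec:background} describes the chains and the model of computation. Section \ref{sec:operator} shows how to evaluate the transition operator. Sections \ref{sec:fixed} and \ref{sec:many} give the algorithms for a fixed and for a large number of loci, and Section \ref{sec:bridge} treats bridges. All proofs are in Section \ref{sec:proofs}.

\section{Background}\label{sec:background}

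\subsection{Coupled Wright-Fisher chains}
There are $L$ loci, $d$ alleles at each, and $N\geq2$ individuals. Unequal numbers of alleles are handled by adding unused ones. Let $\X$ be the set of $x=(x^1,\dots,x^L)$ in which each $x^i=(x^{ij})_{j\le d}$ is a probability vector. Let $\X_N$ consist of the points whose $D=Ld$ coordinates are multiples of $1/N$. Write $\M_{m,x}(l)$ for the probability that independent samples of size $m$ from $x^1,\dots,x^L$ have allele counts $l=(l^{ij})$. We study the chain
\begin{equation}\label{eq:chain}
\Pr(X_{t+1}=y\mid X_t=x)=\M_{N,\Psi(x)}(Ny),\qquad \Psi(x)=(1-\lambda)x+\lambda p(x),
\end{equation}
with transition operator $P$. It may start anywhere in $\X$.

The map $p$ is given by \emph{rules}. A rule at locus $i$ is a random list of $R^i\geq0$ loci, repetitions allowed, together with a random function from $\{1,\dots,d\}^{R^i}$ to $\{1,\dots,d\}$. Its law does not depend on $x$. One allele is sampled independently from $x$ for each entry of the list, and $p^i(x)$ is the law of the value of the function. Thus
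\[
p^{ij}(x)=\sum_l p^{ij}_l\,x^l,
\]
where $p^{ij}_l$ is the expected number of assignments of alleles to the list that have counts $l$ and value $j$. An individual is \emph{special} with probability $\lambda$, and then uses a rule. Otherwise it copies a uniformly chosen parent.

Mutation is a rule with one entry, and so is migration if loci are read as demes. Recombination has two entries if alleles are read as haplotypes. Since copying is also a rule, we may take $1/N\le\lambda\le1$, so that $\sigma=N\lambda\geq1$. For a constant $r\geq1$ we consider the following assumptions.
\begin{enumerate}
\item[(A1)] $\E[e^{R^i/r}]\le2$ for every $i$.
\item[(A2)] The number $\lambda$ is rational with $O(\log NL)$ bits. A rule can be drawn and applied in expected time $\poly(\log NL)$, whichever alleles it is given. For fixed $L$, the coefficient $p^{ij}_l$ can be computed to within $2^{-b}$ in time $\poly(|l|,b,\log N)$.
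\item[(A3)] If $R^{ii'}$ counts the occurrences of $i'$ in the list at locus $i$, then $\sum_i\E[e^{R^{ii'}/r}-1]\le1$ for every $i'$.
\end{enumerate}
Assumptions (A1) and (A2) are in force throughout. Assumption (A3) bounds the total influence of one locus and is used only in Section \ref{sec:many}.

In the chain of \cite{AEK}, the viability of a haplotype is a sum of terms involving one or two loci. After normalization we write it as $1-\sum_Jv_J$, where $|J|\in\{1,2\}$ and $v_J\in[0,\alpha_J]$ depends on the alleles in $J$. Let $\bar v^{ij}(x)$ be the mean viability when locus $i$ carries $j$ and the other alleles are drawn independently from $x$. With mutation matrices $M^i$,
\begin{equation}\label{eq:AEK}
\Psi^{ij}(x)=\frac{\sum_{j'}x^{ij'}\bar v^{ij'}(x)M^i_{j'j}}{\sum_{j'}x^{ij'}\bar v^{ij'}(x)}.
\end{equation}
Put $\alpha=\max_i\sum_{J\ni i}\alpha_J$ and $\mu=\max_{i,j}(1-M^i_{jj})$. The coupled Wright-Fisher diffusion arises when $\alpha$ and $\mu$ are of order $1/N$.

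\begin{prop}\label{prop:example}
Suppose that $\sum_J\alpha_J\le1/4$ and that the parameters are rational with a common denominator of $O(\log NL)$ bits. Then \eqref{eq:AEK} has the form \eqref{eq:chain} with $\lambda=\min\{1,2\alpha+\mu+1/N\}$. Once cumulative sums of the $\alpha_J$ have been tabulated, \textup{(A1)} and \textup{(A2)} hold with an absolute constant $r$. So does \textup{(A3)} if $L\alpha\le1$.
\end{prop}

\subsection{Exact sampling from computable probabilities}\label{sec:lazy}
Time means bit operations, and the only source of randomness is a fair coin. To compute a number \emph{to $b$ bits} means to additive error $2^{-b}$. Functions are evaluated at rational points, in time that is also polynomial in the length of the argument. The constants $C,c>0$ and the polynomials $\poly$ depend only on $L,d,r$. In Section \ref{sec:many} and its proofs they depend only on $d,r$.

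Our samplers answer a sequence of binary \emph{questions}. In each, an event of probability $\pi$ is known to have occurred, and one must decide whether a subevent of probability $\pi_0$ has occurred. We compare $U\pi$ with $\pi_0$ for a fresh uniform variable $U$, computing all three numbers to more and more bits until the answer is certain. The decision is exact, and it remains open at $b$ bits with probability at most $C2^{-b}/\pi$. Hence, if a question is asked with probability at most $\pi$, then
\begin{equation}\label{eq:lazy}
\Pr(\text{it is asked and needs more than $b$ bits})\le C2^{-b}.
\end{equation}
Count vectors are drawn one coordinate at a time, by bisection. The events that occur are \emph{cells}, which fix the first few coordinates and confine the next to an interval.

\section{Evaluation of the transition operator}\label{sec:operator}

The basic block of time is
\[
\tau=\lfloor\epsilon_0/\lambda\rfloor\le N,\qquad \epsilon_0=\frac1{128\,r(d+1)}.
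\]
We assume $\tau\geq2$, except in the statements of the theorems. The remaining case is elementary and is dealt with at the end of Section \ref{sec:proofs}.

\subsection{The ancestral process}
A \emph{lineage} in a generation stands for a uniformly sampled individual of that generation at a given locus. In one backward step the lineages pick their individuals, and those that pick the same one merge. Each picked individual is then replaced by lineages in the previous generation: one for each entry of its list if it is special, and one at its own locus otherwise. Lineages in generation $0$ carry independent alleles drawn from $X_0$. Let $A_s$ be the total number of lineages after $s$ steps.

\begin{lem}\label{lem:anc}
For $1\le s\le\tau$,
\[
\E[e^{A_s/(2r)}]\le e^{A_0/r}\qquad\text{and}\qquad \E[e^{A_s/(2r)}]\le e^{C(N/s)\log N}.
\]
The second bound also holds if all $LN$ individuals are picked in the first step.
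\end{lem}

\begin{lem}\label{lem:mom}
The moment $\E_x[X_s^l]$ can be computed to $b$ bits in time $\poly(|l|,b,\log N)$ if $s\le\tau$, and in time $\poly(|l|,b,\sigma,\log N,\log s)$ for all $s\geq1$.
\end{lem}

Distances are measured by $H(x,y)=\max_{i,j}|\sqrt{x^{ij}}-\sqrt{y^{ij}}|$, which treats the interior and the boundary alike. Let $\phi_0=x$ and $\phi_{s+1}=\Psi(\phi_s)$. Since $\Psi$ moves each coordinate by at most $\lambda$,
\begin{equation}\label{eq:weak}
H(x,\phi_s)^2\le\sigma s/N.
\end{equation}

\begin{lem}\label{lem:conc}
For $1\le s\le\tau$ and $w>0$,
\[
\Pr\nolimits_x(H(X_s,\phi_s)>w)\le Cs\,e^{-cNw^2/s}.
\]
This remains true if, along the way, the alleles of at most $Nw^2/8$ prescribed individuals are overwritten.
\end{lem}

\subsection{Local polynomial approximation}
Let $\B_m$ be the class of functions $\sum_l\beta_l\M_{m,x}(l)$ on $\X$ with all $|\beta_l|\le1$. These are the expectations of statistics, bounded by $1$, of $m$ samples per locus. So $\B_m$ is convex and increases with $m$, and $\B_m\B_{m'}\subset\B_{m+m'}$.

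Fix a precision parameter $B$, an integer with $B\geq C\log N$ for a large enough $C$, and put $k=B^5$. For $z\in\X$ and $0<w\le1$ define the window
\[
W(z,w)=\prod_{i,j}\big[(\sqrt{z^{ij}}-w)_+^2,\ (\sqrt{z^{ij}}+w)^2\big].
\]
It meets $\X$ in the set $\{H(\cdot,z)\le w\}$. Given $m$, extend a function $g$ from $\X$ to the nonnegative orthant by
\[
\tilde g(x)=g\Big(\frac{x^1}{S_1},\dots,\frac{x^L}{S_L}\Big)\prod_i(S_ie^{1-S_i})^m,\qquad S_i=\sum_jx^{ij},
\]
with value $0$ if some $S_i=0$. Let $\mathcal Ig$ be the Chebyshev interpolant of $\tilde g$ on $W(z,w)$, of degree $k$ in each coordinate. It depends on at most $(k+1)^D$ values of $g$.

\begin{lem}\label{lem:interp}
For every $g$ and $x\in\X$,
\[
|\mathcal Ig(x)|\le(k+1)^D\|g\|_\infty\times
\begin{cases}1,&H(x,z)\le w,\\ (6H(x,z)^2/w^2)^{kD},&H(x,z)>w.\end{cases}
\]
If $g\in\B_m$ and $mw^2\le2B^8$, then $|\mathcal Ig-g|\le e^{-B}$ on $W(z,w)\cap\X$.
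\end{lem}

\begin{lem}\label{lem:cell}
For $1\le m\le N$ we have $\M_{m,x}(l)\le\exp(-mH(x,l/m)^2)$, and the probability $\M_{m,x}(E)$ of a cell $E$ can be computed to $b$ bits in time $\poly(b,\log N)$.
\end{lem}

For $1\le s\le\tau$ put
\[
m(s)=B^2\lceil N/s\rceil,\qquad w(s)=\min\{1,B^3\sqrt{s/N}\},
\]
so that $m(s)w(s)^2\le2B^8$. A function $h:\X\to[-1,1]$ is \emph{$s$-smooth} if it is uniformly within $e^{-B}$ of a member of $\B_{m(s)}$. Such a function is \emph{located at $z$} if $|h(x)|\le e^{-B}$ whenever $H(x,z)>w(s)$.

\begin{prop}\label{prop:step}
Let $1\le s\le\tau$.
\begin{enumerate}
\item[i)] If $|h|\le1$, $u\geq s/2$ and $f\in\B_{B\lceil N/s\rceil}$, then $fP^uh$ is $s$-smooth.
\end{enumerate}
Now let $h$ be $s$-smooth, with values available to error $\eta\le1$.
\begin{enumerate}
\item[ii)] For $u\le\min\{4s,\tau\}$, one can compute $P^uh(x)$ to error $B^C(\eta+e^{-B})$ from $\poly(B)$ values of $h$, in time $\poly(B)$. If $w(s)=1$, the same holds for every $u\geq1$ in time $\poly(B,\sigma,\log u)$.
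\item[iii)] If $h$ is located at a known point, then $\poly(B)$ values of $h$ form a table from which any value of $h$ is obtained to error $B^C(\eta+e^{-B})$ in time $\poly(B)$.
\end{enumerate}
\end{prop}

\section{Exact algorithm for a fixed number of loci}\label{sec:fixed}

Alternating parts ii) and iii) of Proposition \ref{prop:step} keeps the cost polynomial, provided that every intermediate function is located somewhere. The sampler arranges this by making auxiliary observations. Given $t\geq1$, put $n=\lfloor\log_2\min\{t,\tau\}\rfloor$ and
\begin{equation}\label{eq:check}
s_a=2^{n-a},\qquad t_a=t-s_a,\qquad m_a=\lceil N/s_a\rceil,\qquad 1\le a\le n.
\end{equation}
At the \emph{checkpoint} $t_a$, sample $m_a$ individuals with replacement at each locus, and let $O_a$ be their allele counts. These samples do not affect the chain. Put $O_{n+1}=NX_t$.

\begin{prop}\label{prop:lik}
For $a\le n+1$ and a cell $E$, the probability
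\[
\Pr\nolimits_x(O_1=o_1,\dots,O_{a-1}=o_{a-1},\ O_a\in E)
\]
can be computed to $b$ bits in time $\poly(b,\log N)$ if $t\le\tau$, and in time $\poly(b,\sigma,\log N,\log t)$ for all $t$.
\end{prop}

\begin{algorithm}
\caption{Exact simulation of $X_t$ for a fixed number of loci}\label{alg:fixed}
\begin{algorithmic}[1]
\FOR{$a=1,\dots,n+1$}
\STATE Draw $O_a$ given $O_1,\dots,O_{a-1}$ by bisection, deciding each question as in Section \ref{sec:lazy} with the probabilities of Proposition \ref{prop:lik}.
\ENDFOR
\RETURN $O_{n+1}/N$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:fixed}
Fix $L,d,r$ and assume \textup{(A1)} and \textup{(A2)}. For every $x\in\X_N$ and $t\geq1$, Algorithm \ref{alg:fixed}, applied to successive blocks of at most $\max\{\tau,1\}$ generations, returns a variable with exactly the law $P^t(x,\cdot)$ in expected time
\[
(1+\lambda t)\poly(\log N).
\]
\end{thm}

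The cost is polylogarithmic for $t=O(\lambda^{-1}\log N)$. This is the time scale of a selective sweep of strength comparable to $\lambda$, however large $N\lambda$ is. The next result gives the transition probabilities and reaches much longer times.

\begin{thm}\label{th:prob}
Fix $L,d,r$ and assume \textup{(A1)} and \textup{(A2)}. For rational $x\in\X$, $y\in\X_N$ and $t\geq1$, the probability $P^t(x,y)$ can be computed deterministically to $b$ bits in time $\poly(b,\sigma,\log N,\log t)$. For $x\in\X_N$, a single run of Algorithm \ref{alg:fixed} samples $P^t(x,\cdot)$ exactly in expected time $\poly(\sigma,\log N,\log t)$.
\end{thm}

\section{Exact algorithm for many loci}\label{sec:many}

The degrees of the polynomials above grow with $L$. To avoid this, we reduce the problem to computations at single loci. Let $t\le\tau$ and $X_0=x\in\X_N$, and keep the checkpoints \eqref{eq:check}.

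Working backwards, call an individual \emph{relevant} if it belongs to generation $t$, is sampled at a checkpoint, is the parent of a relevant individual that is not special, or is sampled by the rule of a relevant special individual. A sample of the last kind is a \emph{request}. At locus $i$, let $\kappa^i_u$ be the number of relevant special individuals in generation $u\geq1$, and let $q^i_u$ be the number of requests into generation $u\geq0$. Put $\nu^i=\sum_u(\kappa^i_u+q^i_u)$. The loci communicate only through these events, and there are few of them.

\begin{lem}\label{lem:size}
Under \textup{(A3)}, for $K\geq C\sigma\log^2N$,
\[
\Pr\big(\max_i\nu^i>2K\big)\le CLN\exp\big(-cK/(\sigma\log N)\big).
\]
\end{lem}

Let $\omega^i$ collect the randomness at locus $i$. It consists of a parent and a special-or-not mark for each individual, the individuals sampled at checkpoints, and, for each generation, a sequence of uniform individuals that serve the requests in order. The $\omega^i$ and the rules are independent.

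The algorithm first reveals the $\kappa^i_u$ backwards in time. It then reveals, forwards in time, the alleles seen by the requests and checkpoints, and finally $X_t$. What has been revealed at one locus is its \emph{record}. The \emph{inputs} of a record are the numbers $q_u$ and the alleles given so far to the relevant special individuals, taken in order of position. Its \emph{answers} are the revealed $\kappa_u$ and the revealed observations, the last of which may be only a cell. Its \emph{size} $\nu$ is the sum of its $\kappa_u$ and $q_u$. Let $\W$ be the probability, over $\omega^i$ alone, that the inputs produce the answers.

\begin{prop}\label{prop:record}
For a record of size $\nu$, the probability $\W$ can be computed to $b$ bits in time $\poly(b,\nu,\sigma,\log NL)$.
\end{prop}

In Algorithm \ref{alg:many}, every draw of an answer is conditional on the record of its locus and uses Proposition \ref{prop:record}. To \emph{schedule} a locus is to draw, by bisection, the latest unexplored generation $u\geq1$ with $\kappa_u>0$, or the fact that there is none, supposing that no further requests arrive.

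\begin{algorithm}
\caption{Exact simulation of $X_t$, $t\le\tau$, for many loci}\label{alg:many}
\begin{algorithmic}[1]
\STATE Schedule every locus, and keep the results in a priority queue.
\WHILE{the queue is not empty}
\STATE Take its latest generation $u$. At each locus scheduled for $u$, draw $\kappa_u$ given $\kappa_u\geq1$, by asking in turn whether it equals $1,2,\dots$
\STATE Draw the rules of these individuals and register their requests into generation $u-1$.
\STATE At each locus scheduled for $u$ or receiving a request, record the values $\kappa_{u'}$ for $u'\geq u$, delete its entry and schedule it again.
\ENDWHILE
\FOR{each generation with a relevant special individual, a request or a checkpoint, in increasing order}
\STATE Apply the rules of its relevant special individuals. Then draw the alleles seen by its requests and by its checkpoint, if any.
\ENDFOR
\STATE Draw and return $X^i_t$ at every locus.
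\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:many}
Fix $d,r$ and assume \textup{(A1)--(A3)}. For every $L$, $x\in\X_N$ and $t\geq1$, the law $P^t(x,\cdot)$ can be sampled exactly in expected time
\[
L(1+\lambda t)\poly(\sigma,\log NL),
\]
where the polynomial does not depend on $L$.
\end{thm}

No smallness of $\sigma$ is required, and the interaction graph may be dense.

\section{Simulation of bridges}\label{sec:bridge}

For a fixed number of loci, a simulated skeleton can be filled in afterwards, as in the diffusion algorithms of \cite{JS,GHK}.

\begin{thm}\label{th:bridge}
Fix $L,d,r$ and assume \textup{(A1)} and \textup{(A2)}. Let $0<t<T$ and $x,y\in\X_N$ with $P^T(x,y)>0$. The law of $X_t$ given $X_0=x$ and $X_T=y$ can be sampled exactly in expected time
\[
\poly\big(\sigma,\log N,\log T,\log(1/P^T(x,y))\big).
\]
If $y$ is drawn from $P^T(x,\cdot)$, the expected time is $\poly(\sigma,\log N,\log T)$.
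\end{thm}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Write $\bar v^{ij}=1-G-F_j$, where $F_j$ is the mean of the terms $v_J$ with $i\in J$, given allele $j$, and $G$ is the mean of the other terms. A \emph{test} of $J$ samples alleles at the loci of $J$ and fires with probability $v_J/\alpha_J$.

In one round, sample a candidate at locus $i$. With probability $2\alpha_J$, for each $J\ni i$, challenge it with a test of $J$ that uses the candidate's allele. A challenge comes with $h\geq0$ further tests, where $h$ has probability $2^{-h-1}$. Each of these is of $J\not\ni i$ with probability $2\alpha_J$, and is otherwise void and does not fire. The candidate is rejected if it is challenged and all tests fire. For allele $j$ this has probability
\[
2F_j\sum_{h\geq0}2^{-h-1}(2G)^h=F_j/(1-G).
\]
So the first accepted candidate has law proportional to $x^{ij}\bar v^{ij}$. Finally, with probability $\mu$, apply the kernel $I+(M^i-I)/\mu$. This gives \eqref{eq:AEK}.

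List all samples up to the first unchallenged round. The list does not depend on the alleles. The procedure is plain copying unless the first round is challenged or the last kernel is applied, which has probability at most $\lambda$. Declare these cases special, together with enough plain copying to reach probability $\lambda$. A round is challenged with probability at most $1/2$. Given a first challenge, the total number $Z$ of tests, void ones included, therefore has an exponential tail with absolute constants. As $R^i\le1+2Z$, (A1) follows.

Tests are chosen by binary search in the tables. The series $p^{ij}$ is built from polynomials by sums, products and geometric series, with a factor $\sum_jx^{i'j}$ for each listed but unused sample at $i'$. This gives (A2).

For (A3), let $\alpha^i=\sum_{J\ni i}\alpha_J$ and $i'\ne i$. A special individual has $Z>0$ with probability $2\alpha^i/\lambda$. Given the numbers of tests of each kind, a test involves $i'$ with probability at most $\alpha_{\{i,i'\}}/\alpha^i+2\alpha$. Since $e^{R^{ii'}/r}-1\le r^{-1}R^{ii'}e^{(1+2Z)/r}$, the $i$th term in (A3) is at most $Cr^{-1}(\alpha_{\{i,i'\}}/\lambda+\alpha)$ for large $r$, with $C$ absolute. The term $i=i'$ is at most $C/r$. The sum is at most $C(2+L\alpha)/r$, and it suffices to enlarge $r$.
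\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anc}]
Let $\rho=1+\lambda r$, so that $\rho^\tau\le2$. A picked individual gives at most $Z=1+R^i1_{\{\text{special}\}}$ lineages. By (A1) and convexity,
\[
\E[e^{\theta Z}]\le e^\theta(1+\lambda r\theta)\le e^{\rho\theta},\qquad 0\le\theta\le1/r.
\]
Iteration gives the first bound.

For the second, put $\ell=\lceil4(N/s)\log(eN)\rceil$ and $Y_u=(A_u-L\ell)_+$. Let $V\le LN$ be the number of individuals picked in step $u+1$. Adding terms equal to $1$ if $V<L\ell$, we get
\begin{equation}\label{eq:Y}
\E[e^{\theta Y_{u+1}}\mid V]\le\exp\big(\lambda L\ell+\rho\theta(V-L\ell)_+\big).
\end{equation}
If $\ell\geq N$, this already proves the claim. Suppose $\ell<N$, which forces $s>4$. Let the lineages pick one after another. Once $\ell$ distinct individuals have been picked at a locus, each further lineage there picks a new one with probability at most $1-\ell/N$. Hence, given the past, $(V-L\ell)_+$ is stochastically smaller than a $\mathrm{Binomial}(Y_u,1-\ell/N)$ variable. For $0\le\theta\le1$,
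\[
\ell/N+(1-\ell/N)e^\theta\le\exp\big(\theta(1-\ell/(2N))\big).
\]
Start from $\theta=1/(2r)$, apply this and \eqref{eq:Y} $s-1$ times, and use $V\le LN$ in the first step. We obtain
\[
\E[e^{Y_s/(2r)}]\le\exp\big(s\lambda L\ell+LNe^{-(s-1)\ell/(2N)}\big)\le e^{L\ell+L}.
\]
Since $A_s\le Y_s+L\ell$, the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
With Stirling numbers $S(\cdot,\cdot)$ of the second kind and falling factorials $(N)_h$,
\begin{equation}\label{eq:stirling}
\E_x[X_1^l]=\prod_i\Big(N^{-|l^i|}\sum_{h\le l^i}(N)_{|h|}\prod_jS(l^{ij},h_j)\Psi^{ij}(x)^{h_j}\Big).
\end{equation}
Expand this as a formal series in the $D$ coordinates. For $K\geq|l|$, let $Q$ be the resulting matrix on monomials of total degree at most $K$, with higher monomials deleted. It has at most $(K+1)^D$ rows, and (A2) gives its entries in time polynomial in $K$, $\log N$ and the precision.

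Formula \eqref{eq:stirling} describes one backward step for lineages with prescribed alleles $l$. It sums over the partitions into merging groups of equal allele, and each group contributes a factor $\Psi^{ij}$. By induction, the coefficient of $x^{l'}$ in $Q^sx^l$ is the expected number of allele assignments to the last $A_s$ lineages that have counts $l'$ and produce the prescribed alleles, restricted to the event $\{\max_{u\le s}A_u\le K\}$. Hence
\[
0\le\E_x[X_s^l]-(Q^sx^l)(x)\le\sum_{u\le s}\Pr(A_u>K).
\]
If $s\le\tau$, Lemma \ref{lem:anc} makes this at most $2^{-b-1}$ for $K=C(|l|+b+\log N)$. For $u>\tau$, apply the second bound of that lemma to the last $\tau$ steps. Since $N/\tau\le C\sigma$, the choice $K=C(|l|+b+\log s+\sigma\log N)$ works for all $s$.

Compute $Q^s$ by repeated squaring. The entries of all powers lie in $[0,d^K]$, so each product enlarges rounding errors by a factor at most $e^{CK}$. A working precision of $b+CK\log(2s)$ bits suffices.
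\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Squared Hellinger distance is convex, is subadditive over products, and does not increase under a map. As $\E R^i\le r$,
\begin{equation}\label{eq:hell}
H(p(x),p(y))\le\gamma H(x,y),\qquad\gamma^2=rd.
\end{equation}
Suppose that $t\le s$ is the first generation with $H(X_t,\phi_t)>w$. Fix a coordinate in which this happens and omit its index. With $G=w\sqrt{\phi_t}+w^2$ we have $|X_t-\phi_t|>G/2$. Let $\xi_{u+1}$ be the centred multinomial noise of generation $u+1$. Without overwriting,
\[
X_t-\phi_t=\sum_{u<t}(1-\lambda)^{t-1-u}\big(\lambda[p(X_u)-p(\phi_u)]+\xi_{u+1}\big),
\]
and overwriting adds at most $w^2/8\le G/8$ in absolute value.

Since $(1-\lambda)^t\geq1/2$, the recursion for $\phi$ gives $\phi_u\le2\phi_t$ for $u\le t$, and $\lambda\sum_{u<t}p(\phi_u)\le2\phi_t$. By \eqref{eq:hell} and the Cauchy-Schwarz inequality,
\[
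\lambda\sum_{u<t}|p(X_u)-p(\phi_u)|\le2\gamma w\sqrt{2\lambda t\phi_t}+\lambda t\gamma^2w^2\le G/4.
\]
So the weighted sum of the noise exceeds $G/8$ in absolute value. For $u<t$ we have $\Psi(X_u)\le2\phi_{u+1}+2\gamma^2w^2\le V$, where $V=4\gamma^2(\phi_t+w^2)$. Therefore $\E[e^{\theta\xi_{u+1}}\mid X_u]\le e^{\theta^2V/N}$ for $|\theta|\le N$. Apply the exponential supermartingale, stopped at the first exit, with $\theta=\pm NG/(16sV)$. The event considered has probability at most $2\exp(-NG^2/(256sV))$. Finally $G^2/V\geq w^2/(4\gamma^2)$, and we sum over $t$ and the coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
We use two standard facts about interpolation of degree $k$ in Chebyshev points \cite[Theorems 8.2 and 15.2]{Tref}. Its norm is at most $k+1$. If a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $e^\theta$, the error is at most $4Me^{-k\theta}/(e^\theta-1)$.

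Since $|\tilde g|\le\|g\|_\infty$, the first fact gives the bound inside the window. Let $H=H(x,z)>w$. Then $|x^{ij}-z^{ij}|\le H(2\sqrt{z^{ij}}+H)$, while the corresponding side of the window has length at least $w(2\sqrt{z^{ij}}+w)$. After this side is mapped to $[-1,1]$, the coordinate of $x$ has modulus at most $3H^2/w^2$. A polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^k$ at any real $y$ with $|y|\geq1$. This gives the bound outside.

For $g\in\B_m$, the extension $\tilde g$ equals $\sum_l\beta_l\M_{m,x}(l)\prod_ie^{m(1-S_i)}$, with $\M_{m,x}(l)$ read as a homogeneous polynomial. It is entire, and $y\le e^{y-1}$ gives
\begin{equation}\label{eq:entire}
|\tilde g(\zeta)|\le\exp\Big(m\sum_{i,j}(|\zeta^{ij}|-\Re\zeta^{ij})\Big).
\end{equation}
A side of the window has the form $[v^2,v^2+\delta]$ with $v\geq0$ and $\delta\le4w(v+w)$. Its ellipse consists of the points $\zeta=v^2+\delta\sin^2(\psi/2)$ with $|\Im\psi|\le\theta$. Let $\theta\le1$. If $v\le4w$, then
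\[
|\zeta|-\Re\zeta\le2\delta\sinh^2(\theta/2)\le20w^2\theta^2.
\]
If $v>4w$, then $\delta\le5wv$, $\Re\zeta\geq v^2/2$ and $|\Im\zeta|\le3wv\theta$, so
\[
|\zeta|-\Re\zeta\le(\Im\zeta)^2/(2\Re\zeta)\le9w^2\theta^2.
\]
Interpolating one coordinate at a time and using \eqref{eq:entire}, the total error is at most
\[
4D(k+1)^D\theta^{-1}\exp(20mw^2\theta^2-k\theta).
\]
For $\theta=1/(80B^3)$ the exponent is at most $-B^2/160$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
We have $\M_{m,x}(l)\le\M_{m,x}(l)/\M_{m,l/m}(l)$. The logarithm of this ratio is $-m$ times a sum of relative entropies, and relative entropy dominates squared Hellinger distance. This proves the inequality.

The probability of a cell is a product of multinomial point probabilities and a difference of two binomial tails. Point probabilities follow from logarithms of factorials. These are computed directly for arguments of size $O(b)$, and by Stirling's series otherwise. For the tails, use
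\[
\Pr(\mathrm{Binomial}(m+1,v)>j)=(m+1)\int_0^v\binom mj y^j(1-y)^{m-j}\,dy.
\]
The integrand belongs to $\B_m$ for one locus with two alleles. It is at most $e^{-B}$ outside the window centred at $(j/m,1-j/m)$ with $w^2=\min\{1,B^6/m\}$. Inside, replace it by the polynomial of Lemma \ref{lem:interp} and integrate. Take $B=C(b+\log N)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}]
i) By changing $h$ we may assume $u=\lceil s/2\rceil$. Trace back all individuals of generation $u$. Given their ancestry and its rules, $h(X_u)$ is a function, bounded by $1$, of $A_u$ independent alleles drawn from $x$. Put $m=\lfloor m(s)/2\rfloor$. Then $\E_x[h(X_u);A_u\le m]$ belongs to $\B_m$, and $\Pr(A_u>m)\le e^{-B}$ by Lemma \ref{lem:anc}. Multiplication by $f$ leads to $\B_{m(s)}$.

For the other parts, let $\hat h$ denote the available values and interpolate with $m=m(s)$ and $w=w(s)$. For any centre $z$, Lemma \ref{lem:interp} gives
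\begin{equation}\label{eq:inside}
|\mathcal I\hat h-h|\le B^C(\eta+e^{-B})\qquad\text{on }W(z,w)\cap\X.
\end{equation}
For iii), centre the window where $h$ is located. Return $\mathcal I\hat h$ inside it and $0$ outside.

For ii), return $\E_x[\mathcal I\hat h(X_u)]$, computed by Lemma \ref{lem:mom}. If $w=1$, every window contains $\X$, and \eqref{eq:inside} suffices. Otherwise take $z=\E_x[X_u]$, also computed by Lemma \ref{lem:mom}. By convexity and Lemma \ref{lem:conc},
\[
H(z,\phi_u)^2\le\E_x[H(X_u,\phi_u)^2]\le C(s/N)\log N\le w^2/4.
\]
Lemma \ref{lem:conc} now gives $\Pr(H(X_u,z)^2>jw^2)\le CNe^{-cjB^6}$ for $j\geq1$. So the error from outside the window is at most
\[
CN(k+1)^D\sum_{j\geq1}(6(j+1))^{kD}e^{-cjB^6}\le e^{-B},
\]
because $k=B^5$.

All of this can be done with $\poly(B)$ bits. Members of $\B_m$ are $Cm$-Lipschitz, so the points at which $h$ is needed may be rounded to rational points of $\X$. Nodes with some $S_i<e^{-B}$ may be given the value $0$. The sides of a window have length at least $1/N$, so the coefficients of the interpolant are at most $2^{\poly(B)}$. It therefore suffices to compute the centre, the nodes and the moments to $\poly(B)$ bits.
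\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lik}]
If $n=0$, then $t=1$ and Lemma \ref{lem:cell} applies. Otherwise put $f_a(x)=\M_{m_a,x}(o_a)$. For $a\le n$ the required probability is
\begin{equation}\label{eq:product}
P^{t_1}\big(f_1P^{s_2}(f_2\cdots f_{a-1}P^{s_a}h)\big)(x),
\end{equation}
read as $P^{t_1}h(x)$ if $a=1$, with $h(x)=\M_{m_a,x}(E)$. For the last observation it is \eqref{eq:product} with $a=n$ and $h(x)=f_n(x)\M_{N,\Psi(x)}(E)$. In both cases $h$ is computable by Lemma \ref{lem:cell}. It is also $s_a$-smooth, in the second case by Proposition \ref{prop:step} i).

Put $h_a=h$ and $h_{j-1}=f_{j-1}P^{s_j}h_j$ for $j=a,\dots,2$. Since $s_j=s_{j-1}/2$, the function $h_{j-1}$ is $s_{j-1}$-smooth. It is located at $o_{j-1}/m_{j-1}$ by Lemma \ref{lem:cell}. Parts ii) and iii) of Proposition \ref{prop:step} thus produce tables for $h_{a-1},\dots,h_1$ in turn, each in time $\poly(B)$.

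It remains to compute $P^{t_1}h_1(x)$. If $t\le\tau$, then $t_1\le3s_1$ and part ii) applies. If $t>\tau$, then $s_1>\tau/4$, so $w(s_1)=1$ once $B\geq C\sigma$, and the second statement of part ii) applies. The final error is at most $B^{C\log N}e^{-B}$. Take $B=C(b+\log^2N)$, adding $C\sigma$ when $t>\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
All questions are decided exactly, so $(O_1,\dots,O_{n+1})$ has its true law, and hence so does $X_t$. A run asks at most $C\log^2N$ questions, so there are at most $2^{C\log^2N}$ possible ones. By \eqref{eq:lazy}, the run needs more than $b$ bits with probability at most $2^{C\log^2N-b}$. By Proposition \ref{prop:lik}, a block of at most $\tau$ generations takes expected time $\poly(\log N)$, uniformly in its initial state. The number of blocks is $\lceil t/\tau\rceil\le C(1+\lambda t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prob}]
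Let $g_s(x)=P^s(x,y)$ and $B=C(b+\sigma+\log^2N)$. For $1\le s\le\tau$, the function $g_s$ is $s$-smooth by Proposition \ref{prop:step} i). It is also located at $y$. Indeed, if $H(x,y)>w(s)$, then $w(s)<1$, and \eqref{eq:weak} gives $H(\phi_s,y)>w(s)/2$. So $g_s(x)\le e^{-B}$ by Lemma \ref{lem:conc}.

The function $g_1$ is explicit and $g_{2s}=P^sg_s$. Proposition \ref{prop:step} therefore gives tables for $g_1,g_2,g_4,\dots,g_s$, where $s$ is the largest power of two not exceeding $\min\{t,\tau\}$. Finally $g_t=P^{t-s}g_s$ is computed by part ii), since either $t\le\tau$ and $t-s<s$, or $w(s)=1$. The error is at most $B^{C\log N}e^{-B}\le2^{-b}$.

The sampling statement follows as in the preceding proof, from the second bound of Proposition \ref{prop:lik}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:size}]
Ignore the marks and follow parents only. Let $\bar A^i_u$ count the individuals of generation $u\geq1$ at locus $i$ that are reached in this way from generation $t$ or from a checkpoint sample. Suppose that $2^j\le t-u<2^{j+1}$ with $j\geq1$. At most $\lceil N/2^j\rceil$ of them come from a checkpoint at $t-2^j$. The others are ancestors of generation $t-2^{j-1}$, at least $2^{j-1}$ steps back. Lemma \ref{lem:anc}, for one neutral locus, gives
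\[
\Pr\big(\bar A^i_u>vN/(t-u+1)\big)\le e^{-cv},\qquad v\geq C\log N,
\]
and this is trivial for $t-u\le1$. Take $v$ to be a small multiple of $K/(\sigma\log N)$. Outside an event of probability $LNe^{-cv}$, we have $\lambda\sum_u\bar A^i_u\le\epsilon_0K$ for all $i$.

Condition on the parents and all sampled positions, assuming this bound. Examine the marks and rules of the relevant individuals backwards, one generation at a time. Stop once some locus has received more than $K$ requests. In each examined generation $u$, locus $i$ has at most $\bar A^i_u+K$ relevant individuals. As $\lambda t\le\epsilon_0$, the number $n_i$ of individuals examined there satisfies $\lambda n_i\le2\epsilon_0K$.

Let $Z$ be the number of requests received so far by locus $i'$. Then
\[
\exp\Big(Z/r-\lambda\sum_in_i\,\E[e^{R^{ii'}/r}-1]\Big)
\]
is a supermartingale. By (A3), $Z$ exceeds $K$ with probability at most $e^{2\epsilon_0K-K/r}\le e^{-K/(2r)}$. In the same way, more than $K$ special individuals are found at a given locus with probability at most $e^{4\epsilon_0K-K}$. Sum over the loci.
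\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:record}]
First consider a record of the forward pass, in which all $\kappa_u$ and $q_u$ are known. Give allele $1$ to the relevant special individuals whose alleles are not yet among the inputs. This affects no recorded answer.

\emph{Inclusion-exclusion.} Let $\mathcal R$ be the set of relevant special individuals. Fix a set $\mathcal S$ with $\kappa_u$ members in each generation $u$, and suppose that all its members are special. For $\mathcal T\subset\mathcal S$, give the members of $\mathcal T$ the input alleles that correspond to their ranks in $\mathcal S$. Give every other special individual a new allele $\dagger$, and let the rest copy their parents.

No request, checkpoint sample or final individual sees $\dagger$ if and only if $\mathcal R\subset\mathcal T$. In that case the observations do not depend on $\mathcal T$. Moreover,
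\[
\sum_{\mathcal T:\ \mathcal R\subset\mathcal T\subset\mathcal S}(-1)^{|\mathcal S\setminus\mathcal T|}=1_{\{\mathcal R=\mathcal S\}}.
\]
Summing over $\mathcal S$ and using exchangeability,
\begin{equation}\label{eq:IE}
\W=\prod_u\binom N{\kappa_u}(2\lambda)^{\kappa_u}\cdot2^{-|\mathcal S|}\sum_{\mathcal T\subset\mathcal S}(-1)^{|\mathcal S\setminus\mathcal T|}\pi_{\mathcal T}.
\end{equation}
Here $\pi_{\mathcal T}$ is the probability of making the recorded observations and never seeing $\dagger$. It refers to the one-locus chain on $d+1$ alleles with $\Psi(x)=(1-\lambda)x+\lambda\delta_\dagger$, in which the members of $\mathcal S$ are overwritten. The product over $u$ is at most $(2\sigma)^\nu$. So it suffices to compute the signed average to $b+\nu\log_2(2\sigma)+1$ bits.

\emph{Factorization.} The average over $\mathcal T$ factorizes over generations. Up to explicit factors for requests into generation $0$, it equals
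\begin{equation}\label{eq:K}
K_1\big(f_1K_2(f_2\cdots f_nK_{n+1}1_E)\big)(x).
\end{equation}
The function $f_a$ is the probability of what is required at checkpoint $a$, and $E$ is the requirement on generation $t$. With $t_0=0$ and $t_{n+1}=t$, the operator $K_a$ covers generations $t_{a-1}+1,\dots,t_a$. It is an average, with signs, of transition kernels of overwritten chains, weighted for each request by the total frequency of the permitted alleles. In particular it has norm at most $1$.

For $B\geq C(\nu+\sigma+\log NL)$, the proof of Proposition \ref{prop:step} applies to $K_a$ in place of the corresponding power of $P$, for the following three reasons.
\begin{itemize}
\item Lineages do not branch in this chain. Overwriting only removes them, and requests add at most $\nu$. So part i) holds.
\item The absolute value of the kernel is dominated by an average of overwritten chains. By Lemma \ref{lem:conc} and \eqref{eq:weak}, the tail bound in part ii) holds with the starting point as centre.
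\item Since $\Psi$ is affine, a generation does not raise the degree of a polynomial, and a request raises it by at most one. In a generation with overwriting, use the moments of a multinomial of size $N-\kappa_u$. The sum over subsets has at most $(\nu+1)^d$ distinct terms, as only allele counts matter. Gaps between events are crossed by repeated squaring. So $K_a$ can be applied to the interpolant in time $\poly(B)$.
\end{itemize}
The last factor $K_{n+1}1_E$ is a signed sum of at most $(\nu+1)^d$ cell probabilities, with $\dagger$ taken as the first coordinate, and Lemma \ref{lem:cell} evaluates it.

\emph{Evaluation.} If all checkpoint counts are recorded, the recursion in the proof of Proposition \ref{prop:lik} computes \eqref{eq:K}. Otherwise let $a$ be the first checkpoint not fully recorded, and put $g=K_{a+1}(f_{a+1}\cdots K_{n+1}1_E)$. The requirements in $g$ say only that $\dagger$ is not seen. So $g$ depends only on the frequency of $\dagger$, and we may merge all other alleles. In the resulting two-allele chain, seeing no $\dagger$ fixes the checkpoint counts, so the same recursion evaluates $g$. Now $h=f_ag$ is $s_a$-smooth and computable, and $f_1,\dots,f_{a-1}$ fix their counts. A second use of the recursion gives \eqref{eq:K}.

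Finally, a record of the backward pass specifies $\kappa_u$ for $u\geq u_0$ and contains no observations. Apply \eqref{eq:IE} to these generations alone, in the two-allele chain started without $\dagger$ in generation $u_0-1$. This only removes initial factors of \eqref{eq:K} and shortens the first remaining one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
By splitting into blocks, it suffices to analyse Algorithm \ref{alg:many} for $t\le\tau$. Individuals that are not relevant have no effect on $X_t$. Each step of the exploration either draws a fresh rule or reveals a function of one $\omega^i$, chosen in the light of earlier steps. By induction, given the history, the $\omega^i$ are independent and each is conditioned only on its own record. The required conditional probabilities are therefore ratios of values of $\W$, or of sums and differences of $O(\nu^i+1)$ such values.

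Scheduling realizes the successive conditional probabilities of $\kappa_u=0$, and these are correct until a request arrives. At that moment the algorithm has used only the fact that no later generation was scheduled. Discarding the rest of the draw preserves the law. The output thus has law $P^t(x,\cdot)$.

Locus $i$ is scheduled at most $\nu^i+1$ times and asks at most $C(\nu^i+\log N)\log N$ questions. A question about a record of size at most $2K$ is specified by the times and alleles of its events, the checkpoint counts and a cell or interval. So there are at most $LN^{C(K+\log N)}$ such questions. A given record occurs with probability at most its $\W$, because it requires $\omega^i$ to lie in a fixed event of that probability. Hence \eqref{eq:lazy} applies, also to the questions asked during scheduling. The probability that $\max_i\nu^i\le2K$ and that some question needs more than
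\[
C(K+\log N)\log N+\log_2L+K
\]
bits is at most $C2^{-K}$.

Together with Lemma \ref{lem:size}, this shows that the largest size and the largest precision have every fixed moment bounded by $\poly(\sigma,\log NL)$. Proposition \ref{prop:record} gives expected cost $L\poly(\sigma,\log NL)$ for the questions. The queue costs $\poly(\log NL)$ per operation. The rules are covered by (A2) and Wald's identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bridge}]
Run Algorithm \ref{alg:fixed} with every event intersected with $\{X_T=y\}$. Let $g_s=P^s(\cdot,y)$, which Theorem \ref{th:prob} evaluates. For $a\le n$, the function $h$ in \eqref{eq:product} becomes $\M_{m_a,x}(E)\,g_{T-t_a}(x)$. It is $s_a$-smooth because $T-t_a\geq s_a$.

For the last observation, $h$ becomes $f_n(x)\,\E_x[g_{T-t}(X_1);NX_1\in E]$, which is $1$-smooth. To evaluate the expectation, replace the $1$-smooth function $g_{T-t}$ by its interpolant, as in Proposition \ref{prop:step} ii). This leaves moments restricted to $E$. For a multinomial vector $Z$ with parameters $N$ and $v$,
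\[
\E\Big[\prod_j(Z_j)_{l_j};\,Z\in E\Big]=(N)_{|l|}\,v^l\,\M_{N-|l|,v}(E-l),
\]
and the loci are independent. A translated cell is a cell, so Lemma \ref{lem:cell} applies.

A question whose known event has probability $\pi$ is now asked with probability $\pi/P^T(x,y)$. This multiplies \eqref{eq:lazy} by $1/P^T(x,y)$ and proves the first claim. If $y$ has law $P^T(x,\cdot)$, then $P^T(x,y)<2^{-b}$ with probability at most $(N+1)^D2^{-b}$, which proves the second.
\end{proof}

\begin{proof}[The case $\tau\le1$]
Here $\lambda>\epsilon_0/2$ and $N\le C\sigma$. For Theorem \ref{th:fixed}, draw each generation using Lemma \ref{lem:cell}. For Theorems \ref{th:prob} and \ref{th:bridge}, the transition matrix has size $\poly(\sigma)$, so all required probabilities follow by repeated squaring. For Theorem \ref{th:many}, simulate all $LN\le CL\sigma$ individuals in each generation.
\end{proof}

\end{document}
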